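# A short martingale proof of the improved Rademacher data-dependent bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Error estimation; Data-dependent bounds; Rademacher complexity; Supermartingales

**Abstract.** Oneto, Ghio, Anguita and Ridella sharpened the empirical Rademacher bound on the error of a classifier by using the concentration of self-bounding functions, which rests on the entropy method. We prove their bound, with the same constants, for i.i.d. samples and losses in $[0,1]$, without that theory. The samples are revealed one at a time, and those still hidden receive a reduced weight: two applications of convexity then produce a supermartingale. The argument also gives the sharper implicit, Poisson-type form of the bound. Apart from elementary probability, it uses only Hoeffding's lemma.

## 1. Introduction

How far can the error of a classifier exceed the error observed on its training set? The theory of Vapnik (1998) answers through measures of complexity that are fixed before the data are seen. Data-dependent measures can give less conservative answers, and the Rademacher complexity is the best known of them (Bartlett, Boucheron, & Lugosi, 2002; Bartlett & Mendelson, 2002; Koltchinskii, 2001).

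Consider $n$ i.i.d. samples and a loss in $[0,1]$. Let $\hat R_n$ be the empirical Rademacher complexity and let $u=\log(2/\delta)/n$. The classical result states that, with probability at least $1-\delta$, the true error of every model exceeds its empirical error by at most $\hat R_n+3\sqrt{u/2}$. Oneto, Ghio, Anguita, and Ridella (2013, Theorem 3.11) replaced this quantity with

$$
\frac{\hat R_n}{1-\alpha}+\frac{u}{2\alpha(1-\alpha)}+\sqrt{\frac u2},
\qquad
\alpha=\frac{u}{u+\sqrt{u^2+2u\hat R_n}}. \tag{1}
$$

When $\hat R_n$ is small, two thirds of the classical confidence term thus give way to a term of order $1/n$.

The difficulty in (1) is a lower tail estimate for $\hat R_n$ whose variance factor is proportional to $\mathbb E\hat R_n$. It is obtained by showing that $n\hat R_n$ is self-bounding and applying the theorem of Boucheron, Lugosi, and Massart (2000, 2003), which is proved by the entropy method. Bartlett, Bousquet, and Mendelson (2005, Appendix) and Pellegrina (2020) follow the same route.

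Our purpose is to prove this estimate directly, in a few lines. The inequalities are known, and our contribution is the proof. The copy of Oneto et al. (2013) available to us ends at its Theorem 3.4. We therefore take (1) from the restatements by Riondato and Upfal (2016, Theorem 2) and Pellegrina (2020), and write it in the one-sided form and normalization of the original. We also prove the stronger implicit bound that results from inverting the self-bounding tail inequality exactly.

Section 2 fixes the setting. Section 3.1 covers the classical part of the argument, Section 3.2 contains the new step, and Section 3.3 derives the bounds. Section 4 compares the proof with earlier ones.

## 2. The learning framework

Let $z_1,\dots,z_n$ be independent labeled samples, $z_i=(x_i,y_i)$, with a common unknown distribution $\mu$. Let $\mathcal H$ be a fixed nonempty set of models, and let $\ell_h(z)\in[0,1]$ be the loss of $h$ on $z$. Binary classification corresponds to $\ell_h(z)=(1-yh(x))/2$ with $y,h(x)\in\{-1,+1\}$. The true and empirical errors are

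$$
L(h)=\mathbb E_\mu\,\ell_h(z),\qquad \hat L_n(h)=\frac1n\sum_{i=1}^n\ell_h(z_i).
$$

As usual, the suprema over $\mathcal H$ are assumed measurable, which holds, for instance, when $\mathcal H$ is countable. A subscript on $\mathbb E$ lists the variables being averaged.

We use Hoeffding's lemma (Hoeffding, 1963): if $X$ has mean zero and lies in an interval of length $c$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2c^2/8}$ for every real $\lambda$.

## 3. Rademacher complexity bounds

### 3.1. The distribution-dependent bound

We begin with the quantity to be bounded and the quantity that bounds it.

**Definition 1.** The uniform deviation is $\hat\Delta_n=\sup_{h\in\mathcal H}\,[L(h)-\hat L_n(h)]$.

**Definition 2.** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. The Rademacher complexity and its mean are

$$
\hat R_n=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac2n\sum_{i=1}^n\sigma_i\ell_h(z_i),
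\qquad R_n=\mathbb E\hat R_n .
$$

Put $g_h=2\ell_h-1$, so that $|g_h|\le1$. Since $\sum_i\sigma_i$ is centered and does not involve $h$,

$$
n\hat R_n=\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ig_h(z_i). \tag{2}
$$

In particular, $0\le\hat R_n\le1$.

The following result is classical (Bartlett & Mendelson, 2002). It combines symmetrization (Giné & Zinn, 1984) with the method of bounded differences (McDiarmid, 1989), and we include the standard proof for completeness.

**Theorem 3.1.** *For every $t>0$, $\ \mathbb P\{\hat\Delta_n>R_n+t\}\le e^{-2nt^2}$.*

*Proof.* Let $z_1',\dots,z_n'$ be an independent copy of the sample. Jensen's inequality, and the freedom to exchange $z_i$ with $z_i'$, give

$$
\mathbb E\hat\Delta_n
\le\mathbb E\sup_h\frac1n\sum_i[\ell_h(z_i')-\ell_h(z_i)]
=\mathbb E\sup_h\frac1n\sum_i\sigma_i[\ell_h(z_i')-\ell_h(z_i)]
\le R_n .
$$

Changing one sample changes $\hat\Delta_n$ by at most $1/n$. Given the past, each increment of the martingale $\mathbb E[\hat\Delta_n\mid z_1,\dots,z_k]$ therefore lies in an interval of length $1/n$. Applying Hoeffding's lemma $n$ times yields $\mathbb Ee^{\lambda(\hat\Delta_n-\mathbb E\hat\Delta_n)}\le e^{\lambda^2/(8n)}$. Markov's inequality with $\lambda=4nt$ concludes the proof. $\square$

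### 3.2. Discounting the hidden samples

Since $R_n$ depends on $\mu$, we must show that its observable counterpart $\hat R_n$ is rarely much smaller. We again reveal the samples one at a time, but now a sample has weight $a<1$ in (2) until it is revealed. The gain from raising its weight to $1$ compensates for the fluctuation that it brings.

**Lemma 3.2.** *For every $\lambda>0$,*

$$
\mathbb E\,e^{-\lambda n\hat R_n}\le e^{-(1-e^{-\lambda})\,nR_n}. \tag{3}
$$

*Proof.* Let $a=(1-e^{-\lambda})/\lambda\in(0,1)$. For $k=0,\dots,n$, define

$$
V_k=\mathbb E_{\sigma,\,z_{k+1},\dots,z_n}\ \sup_{h\in\mathcal H}\Big[\sum_{i\le k}\sigma_ig_h(z_i)+a\sum_{i>k}\sigma_ig_h(z_i)\Big].
$$

Then $V_0=anR_n$ and $V_n=n\hat R_n$, so (3) reads $\mathbb Ee^{-\lambda V_n}\le e^{-\lambda V_0}$. It suffices to show that $e^{-\lambda V_k}$ is a supermartingale.

Fix $k\ge1$ and $z_1,\dots,z_{k-1}$. Let $f(t,z_k)$ be the expression defining $V_k$, with the term $\sigma_kg_h(z_k)$ multiplied by $t\in\mathbb R$. Thus

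$$
V_k=f(1,z_k),\qquad V_{k-1}=\mathbb E_{z_k}f(a,z_k),
$$

and $b=f(0,z_k)$ does not depend on $z_k$.

As a function of $t$, $f$ is convex, being an average of suprema of affine functions. It is even because $\sigma_k$ is symmetric, so its minimum is at $t=0$. It is also $1$-Lipschitz because $|g_h|\le1$. Hence $D=V_k-b$ lies in $[0,1]$.

Bounding the convex functions $t\mapsto f(t,z_k)$ and $t\mapsto e^{-\lambda t}$ by their chords over $[0,1]$, we obtain

$$
f(a,z_k)\le b+aD,\qquad e^{-\lambda D}\le1-\lambda aD. \tag{4}
$$

Therefore

$$
\mathbb E_{z_k}e^{-\lambda V_k}
\le e^{-\lambda b}\,(1-\lambda a\,\mathbb E_{z_k}D)
\le e^{-\lambda(b+a\,\mathbb E_{z_k}D)}
\le e^{-\lambda V_{k-1}}. \qquad\square
$$

*Remark.* The same proof gives (3) for $\lambda<0$, and so controls the upper tail as well. In that case $a>1$, so the first inequality in (4) is reversed while the second is unchanged. Since $-\lambda>0$, the last display still holds. We will not need this case.

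### 3.3. The fully empirical bounds

It remains to turn (3) into a confidence bound for $R_n$. For $0\le s\le r$, consider the Poisson rate function

$$
\psi(r,s)=r-s-s\log\frac rs=\int_s^r\frac{t-s}{t}\,dt,
$$

with $\psi(r,0)=r$. For fixed $r>0$, it decreases continuously from $r$ to $0$ as $s$ goes from $0$ to $r$. Replacing the denominator in the integral by $r$ gives

$$
(r-s)^2\le2r\,\psi(r,s). \tag{5}
$$

**Definition 3.** For $\delta\in(0,1)$, let $u=\log(2/\delta)/n$, and let $\hat r_n$ be the largest $r\in[\hat R_n,1]$ such that $\psi(r,\hat R_n)\le u$.

The number $\hat r_n$ depends only on $\hat R_n$, $n$ and $\delta$. It gives the implicit form of the bound.

**Theorem 3.3.** *For i.i.d. samples and losses in $[0,1]$, with probability at least $1-\delta$,*

$$
L(h)-\hat L_n(h)\le\hat r_n+\sqrt{\frac u2},\qquad\forall h\in\mathcal H. \tag{6}
$$

*Proof.* By Theorem 3.1, $\hat\Delta_n\le R_n+\sqrt{u/2}$ except with probability at most $e^{-nu}=\delta/2$. It is thus enough to show that $\mathbb P\{R_n>\hat r_n\}\le\delta/2$.

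If $R_n>\hat r_n$, then $\hat R_n<R_n\le1$, and so $\psi(R_n,\hat R_n)>u$. This is impossible when $R_n\le u$. When $R_n>u$, it forces $\hat R_n<s$, where $s\in(0,R_n)$ is the non-random solution of $\psi(R_n,s)=u$. Markov's inequality and Lemma 3.2, with $\lambda=\log(R_n/s)$, give

$$
\mathbb P\{\hat R_n<s\}\le e^{n\lambda s-n(1-e^{-\lambda})R_n}=e^{-n\psi(R_n,s)}=\frac\delta2. \qquad\square
$$

The bound of Oneto et al. (2013) now follows by solving a quadratic inequality.

**Theorem 3.4.** *For i.i.d. samples and losses in $[0,1]$, with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$ and all $\alpha\in(0,1)$,*

$$
\begin{aligned}
L(h)-\hat L_n(h)
&\le\hat R_n+u+\sqrt{u^2+2u\hat R_n}+\sqrt{\frac u2}\\
&\le\frac{\hat R_n}{1-\alpha}+\frac{u}{2\alpha(1-\alpha)}+\sqrt{\frac u2}.
\end{aligned} \tag{7}
$$

*The two bounds coincide for the value of $\alpha$ in (1).*

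*Proof.* By (5), $(\hat r_n-\hat R_n)^2\le2u\hat r_n$. Hence $\hat r_n$ is at most the larger root

$$
\rho=\hat R_n+u+\sqrt{u^2+2u\hat R_n}
$$

of $(\rho-\hat R_n)^2=2u\rho$, and (6) gives the first line. The second line follows by rearranging

$$
\rho=\hat R_n+\sqrt{2u\rho}\le\hat R_n+\alpha\rho+\frac{u}{2\alpha}.
$$

Equality holds for $\alpha=u/\sqrt{2u\rho}=u/(\rho-\hat R_n)$, which is the value in (1). $\square$

## 4. Comparison with earlier bounds and proofs

Nothing is lost in the constants. Inequality (3) is exactly what the theorem of Boucheron et al. (2000) gives for $n\hat R_n$. Bound (6) is never worse than (1), and it also contains the classical result: since $\hat r_n\le1$, (5) gives $\hat r_n\le\hat R_n+\sqrt{2u}$, so the right-hand side of (6) is at most $\hat R_n+3\sqrt{u/2}$. The slow and fast terms can be read from (7), which implies

$$
L(h)-\hat L_n(h)\le\hat R_n+\Big(1+2\sqrt{\hat R_n}\Big)\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{2\log(2/\delta)}{n}.
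$$

Theorem 3.1 and the inversion in Section 3.3 are standard, so the saving lies in Lemma 3.2. The established proof of (3), presented in Boucheron, Lugosi, and Massart (2013), has four stages:

1. verify that $n\hat R_n$ is self-bounding;
2. prove the sub-additivity of entropy on product spaces;
3. deduce a modified logarithmic Sobolev inequality;
4. derive and integrate a differential inequality for the logarithm of the moment generating function.

All four are replaced here by the two chord inequalities (4), at a single value of $\lambda$. The entropy method does prove more, since it covers every self-bounding function, whereas our argument needs the convex dependence on the weights that a supremum of sums provides.

Poisson-type bounds for suprema of sums have also been obtained without logarithmic Sobolev inequalities. Talagrand (1996) and Panchenko (2001) argue by induction on the coordinates, and Dembo (1997) uses transportation inequalities. The closest work known to us is that of Samson (2007), who derives sharp bounds for suprema from dimension-free infimum-convolution inequalities. These approaches first establish an abstract inequality for product measures and then specialize it. Lemma 3.2 shares their one-coordinate-at-a-time structure, but needs no auxiliary distance, coupling or infimum-convolution.

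Two ingredients of the lemma are borrowed. The chord bound for the exponential is the usual one for bounded sums (Hoeffding, 1963). Potentials that average a Rademacher supremum over the unrevealed part of a sequence are used in online learning under the name of random playout (Rakhlin, Shamir, & Sridharan, 2012). The step that we have not met in the literature is to discount the unrevealed part by $(1-e^{-\lambda})/\lambda$, which makes the two chord bounds match.

## 5. Conclusions

For i.i.d. samples and losses in $[0,1]$, the improved Rademacher bound has a proof of the same kind as the classical one: symmetrization followed by two martingale arguments. The whole improvement comes from giving the hidden samples a reduced weight in the second of them.
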